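\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem*{theorem}{Theorem}
\newtheorem*{hopf}{Hopf bifurcation theorem}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{A short proof of the Hopf bifurcation criterion for the single-delay
model of the Rate Control Protocol (RCP)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Rate Control Protocol (RCP), a router adjusts the rate that it offers in
response to rate mismatch, with gain $a>0$, and to queue size, with gain
$\beta\ge0$. We consider the fluid model with one link, one delay and an
unsaturated queue. Abuthahir, Malangadan and Raina showed that its equilibrium
loses stability in a Hopf bifurcation, which is super-critical without queue
feedback but can be sub-critical with it. Their argument is a long center
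manifold computation, followed by a plot of the resulting coefficient. We give a
short proof, in which the only bifurcation theory needed is the qualitative Hopf
theorem. In terms of the logarithm of the rate, the model is a linear filter in
a loop with one scalar non-linearity, and two Fourier coefficients of the
bifurcating cycle determine its direction and stability. An elementary
monotonicity argument replaces the plot. There is a constant
$\gamma_h\approx0.522$ such that the bifurcation is super-critical, with stable
cycles, if $\beta<\gamma_ha^2$, and sub-critical, with unstable cycles, if
$\beta>\gamma_ha^2$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Congestion control algorithms act on information that is one round trip old. If
they react too strongly, the equilibrium becomes unstable, typically through a
Hopf bifurcation. The type of this bifurcation matters in practice. Just beyond
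a super-critical bifurcation the system settles on a small oscillation, whereas
beyond a sub-critical one there is no small cycle for it to settle on. The Rate
Control Protocol (RCP) \cite{dukkipati} feeds back both rate mismatch and queue
size, and one would like to know how the second signal affects the type.

For a single link with a single delay, Voice and Raina \cite{voice} showed that
the bifurcation is super-critical when the queue term is absent. Abuthahir,
Malangadan and Raina \cite{amr} included the queue, modeled as an unsaturated
integrator. They determined the stability boundary and found that the type is
governed by one angle $\Theta\in(0,\pi/2]$. The bifurcation is sub-critical for
$\Theta<\Theta_h\approx1.1297$ and super-critical for $\Theta>\Theta_h$. This is
the main result of \cite{amr}, and it is the one that we prove again. That paper
also studies convergence rates of the linearized model, a separate topic that we
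do not revisit.

The derivation in \cite{amr} follows Hassard, Kazarinoff and Wan \cite{hassard}.
It constructs an adjoint operator, a bilinear form, the quadratic terms of a
center manifold and four normal form coefficients. The sign of the final
expression is then read from a graph. Some of these steps can be delegated to a
general formula for the direction of bifurcation, such as those in
\cite{diekmann,faria,stech}, but one then relies on the derivation of that
formula and still has to find the sign. The compact criteria of Raina
\cite{raina} and of Bal\'azs and R\"ost \cite{balazs} concern scalar first order
equations. They cover the model without the queue, and the first is applied in
\cite{arv} to a variant of RCP whose queue is a static function of the load.
They do not cover a queue with its own dynamics.

Our proof needs no such formula and no center manifold computation. The Hopf
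theorem supplies the cycles and says that their stability follows from the side
on which they appear. To find that side, we write $y$ for the relative rate
mismatch and observe that $\log(1+y)$ is the output of a linear filter with input
$y$. Along a cycle, $y$ has mean zero. The first two Fourier coefficients of
$\log(1+y)$ then give a single scalar equation, \eqref{eq:key} below, which
settles the cases with and without the queue together. The resulting coefficient
is simple enough for us to prove that it changes sign exactly once.

The tools are classical. The logarithmic substitution is standard for Wright's
equation; see \cite{balazs}. Balancing the first two harmonics of a feedback loop
at a Hopf point is due to Allwright \cite{allwright} and to Mees and Chua
\cite{mees}, and is developed for delay equations in \cite{gentile}. The related
Poincar\'e--Lindstedt method is applied to another congestion control model in
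\cite{ding}. What we add is the reduction of RCP with a queue to one scalar
equation, the choice of expansion variable that removes the mean term, and the
proof that the threshold is unique.

Section 2 describes the model and the change of variables. Section 3 locates the
loss of stability, Section 4 determines its type, and Section 5 concludes.

\section{RCP model}

Let $R$ be the rate, $q$ the queue size, $C>0$ the link capacity and $\tau>0$ the
round-trip time. The model analyzed in \cite{amr} is
\begin{equation}\label{eq:model}
\begin{aligned}
\dot R(t)&=\frac{\kappa R(t)}{C\tau}
 \left(a\big(C-R(t-\tau)\big)-\beta\,\frac{q(t)}{\tau}\right),\\
\dot q(t)&=\kappa\big(R(t-\tau)-C\big),
\end{aligned}
\end{equation}
with gains $a>0$, $\beta\ge0$ and bifurcation parameter $\kappa>0$. As in
\cite{amr}, the second equation holds whatever the sign of $q$, and it is
discarded when $\beta=0$. We study the equilibrium $R=C$, $q=0$.

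Define $\theta>0$ by $\theta^2=\big(a^2+\sqrt{a^4+4\beta^2}\,\big)/2$, so that
$\theta^4=a^2\theta^2+\beta^2$. There is then a unique $\Theta\in(0,\pi/2]$ with
\[
s:=\sin\Theta=a/\theta,\qquad c:=\cos\Theta=\beta/\theta^2 .
\]
The ratio $\beta/a^2=\cos\Theta/\sin^2\Theta$ is strictly decreasing in $\Theta$,
and $\beta=0$ corresponds to $\Theta=\pi/2$. Put
\[
T=\kappa\theta,\qquad y=\frac RC-1,\qquad x=\log(1+y),\qquad
p=\frac{\theta q}{C\tau},
\]
and take $Tt/\tau$ as the new time. Then \eqref{eq:model} becomes
\begin{equation}\label{eq:loop}
\dot x(t)=-s\,y(t-T)-c\,p(t),\qquad \dot p(t)=y(t-T).
\end{equation}
The bifurcation parameter is now the delay $T$, and the only non-linearity is the
relation $x=\log(1+y)$. Equations \eqref{eq:loop} describe a linear filter from
$y$ to $x$, with transfer function
\[
G(\lambda,T)=-\frac{s\lambda+c}{\lambda^2}\,e^{-\lambda T}.
\]

\section{Local stability analysis}

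Linearization replaces $x$ by $y$ in \eqref{eq:loop}. The characteristic function
is $\lambda^2+(s\lambda+c)e^{-\lambda T}$ if $\beta>0$, and
$\lambda+e^{-\lambda T}$ if $\beta=0$. In both cases $0$ is not a root, so the
characteristic equation is $G(\lambda,T)=1$. The corresponding roots for
\eqref{eq:model} are $T\lambda/\tau$.

For $\omega>0$, the quantity $|G(i\omega,T)|^2=s^2/\omega^2+c^2/\omega^4$ equals
$1$ only at $\omega=1$. Also $G(i,T)=e^{i(\Theta-T)}$. Hence the only possible
roots on the imaginary axis are $\pm i$, and they occur exactly when
$T\in\Theta+2\pi\mathbb Z$. At $\lambda=i$ and such a $T$, logarithmic
differentiation gives
\begin{equation}\label{eq:Z}
\begin{gathered}
\partial_TG=-i,\qquad
\partial_\lambda G=\frac{s}{c+is}+2i-T=iZ,\\
\text{where}\quad Z=1+c^2+i(T-sc).
\end{gathered}
\end{equation}
So the root is simple, and $d\lambda/dT=1/Z$ has positive real part. Every
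crossing is therefore from left to right.

We now use the usual root counting argument \cite{cooke}. A root with
$\re\lambda\ge0$ satisfies $|\lambda|^2\le|\lambda|+1$, so such roots stay
bounded. By Rouch\'e's theorem, as $T\ge0$ varies, roots can enter or leave the
right half-plane only through the imaginary axis. At $T=0$ the characteristic
function is $\lambda^2+s\lambda+c$ with $s,c>0$, or $\lambda+1$, and its roots
have negative real part. We have proved the following.

\begin{proposition}\label{prop:linear}
Let $a>0$, $\beta\ge0$ and $\kappa_c=\Theta/\theta$. For $\kappa<\kappa_c$, all
characteristic roots of \eqref{eq:model} have negative real part. For
$\kappa>\kappa_c$, some root has positive real part. At $\kappa=\kappa_c$, the
only roots in the closed right half-plane are the simple roots
$\pm i\Theta/\tau$, and the derivative of their real part with respect to
$\kappa$ is
\[
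\alpha'=\frac{\theta\,\Theta\,(1+c^2)}{\tau|Z|^2}>0 .
\]
\end{proposition}

Here and below, $Z$ is evaluated at $T=\Theta$.

\section{Local Hopf bifurcation analysis}

We use the following standard result; see \cite[Chapters 1 and 4]{hassard}, and
also \cite[Chapter X]{diekmann} and \cite[Chapter 6]{smith}.

\begin{hopf}
Consider $\dot u(t)=F\big(\kappa,u(t),u(t-\tau)\big)$, with $F$ analytic and
$F(\kappa,0,0)=0$. Suppose that at $\kappa=\kappa_c$ there are simple
characteristic roots $\pm i\Omega_0\neq0$, whose real part has derivative
$\alpha'>0$ in $\kappa$, and that all other roots have negative real part. Let
$ve^{i\Omega_0t}$ be a non-zero solution of the linearized equation at
$\kappa_c$. Then there are real constants $\mu_2$, $\Omega_2$ and, for small
$\eps>0$, solutions of period $2\pi/\Omega$ such that, uniformly in $t$,
\begin{gather*}
u(t)=2\eps\re\big(ve^{i\Omega t}\big)+O(\eps^2),\\
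\kappa=\kappa_c+\mu_2\eps^2+O(\eps^3),\qquad
\Omega=\Omega_0+\Omega_2\eps^2+O(\eps^3).
\end{gather*}
Up to time shifts, these are the only small non-constant periodic solutions with
$\kappa$ near $\kappa_c$ and period near $2\pi/\Omega_0$. They are asymptotically
orbitally stable if $\mu_2>0$ and unstable if $\mu_2<0$. Their critical Floquet
exponent is $\beta_2\eps^2+o(\eps^2)$, where $\beta_2=-2\alpha'\mu_2$.
\end{hopf}

The bifurcation is called \emph{super-critical} if $\mu_2>0$ and
\emph{sub-critical} if $\mu_2<0$. It remains to compute $\mu_2$ and to find its
sign.

\subsection{With queue feedback}

All the steps below also hold for $\beta=0$, so we allow that case. By
Proposition~\ref{prop:linear}, the Hopf theorem applies to \eqref{eq:model}. The
rate component of $v$ is non-zero, since otherwise the queue equation would force
$v=0$. We normalize it to be $C$. In the variables of \eqref{eq:loop}, the cycles
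then satisfy
\begin{equation}\label{eq:branch}
\begin{gathered}
y(t)=2\eps\cos\omega t+O(\eps^2),\\
\omega=1+\omega_2\eps^2+O(\eps^3),\qquad
T=\Theta+\theta\mu_2\eps^2+O(\eps^3),
\end{gathered}
\end{equation}
for some real $\omega_2$.

\paragraph{Two Fourier coefficients}
Let $x_n$ and $y_n$ be the coefficients of $e^{in\omega t}$ in $x$ and $y$. By
\eqref{eq:loop},
\begin{equation}\label{eq:filter}
y_0=0,\qquad x_n=G(in\omega,T)\,y_n\quad(n\ne0).
\end{equation}
The first identity comes from averaging the equation for $p$ if $\beta>0$, and
the equation for $x$ if $\beta=0$. By \eqref{eq:branch},
$y_1=\eps+O(\eps^2)$, and $y$ differs from
$y_1e^{i\omega t}+\bar y_1e^{-i\omega t}$ by a function that is uniformly
$O(\eps^2)$. Substituting in $x=y-y^2/2+y^3/3+O(\eps^4)$ and using $y_0=0$, we get
\begin{equation}\label{eq:two}
x_2=y_2-\tfrac12y_1^2+O(\eps^3),\qquad
x_1=y_1-\bar y_1y_2+|y_1|^2y_1+O(\eps^4).
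\end{equation}
Set
\[
W=4\big(1-G(2i,\Theta)\big)=4-(c+2is)e^{-2i\Theta},
\]
which is non-zero because $|c+2is|\le2$. The first equation in \eqref{eq:two},
together with \eqref{eq:filter}, gives $y_2=2y_1^2/W+O(\eps^3)$. The second,
divided by $y_1$, then gives
\[
G(i\omega,T)=1+(1-2/W)\,\eps^2+O(\eps^3).
\]
By \eqref{eq:Z} and \eqref{eq:branch}, the left side equals
$1-(Z\omega_2+i\theta\mu_2)\eps^2+O(\eps^3)$. Therefore
\begin{equation}\label{eq:key}
\boxed{\,Z\omega_2+i\theta\mu_2=2/W-1.\,}
\end{equation}

To solve this equation, use $e^{-2i\Theta}=(c-is)^2$ and $|c+2is|^2=4-3c^2$ to
obtain
\[
W=4-3c+2c^3+2is^3,\qquad |W|^2=20-24c-3c^2+16c^3 .
\]
Hence
\[
\frac2W-1=\frac{2\overline W-|W|^2}{|W|^2}=-\frac{3P(c)+4is^3}{|W|^2},
\qquad P(c)=4-6c-c^2+4c^3 .
\]
Multiplying \eqref{eq:key} by $\overline Z$ and taking imaginary parts eliminates
$\omega_2$, and leaves
\begin{equation}\label{eq:mu}
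\mu_2=\frac{N(\Theta)}{\theta\,(1+c^2)\,|W|^2},\qquad
N(\Theta)=3(\Theta-sc)P(c)-4s^3(1+c^2).
\end{equation}

\paragraph{The sign of $\mu_2$}
Write $N/s^3=3\phi P(c)-4(1+c^2)$, where
\[
\phi=\frac{\Theta-sc}{s^3}=\frac2{s^3}\int_0^\Theta\sin^2u\,du
=\int_0^1\frac{2\xi^2\,d\xi}{\sqrt{1-s^2\xi^2}} .
\]
The last form, obtained by putting $\sin u=s\xi$, shows that $\phi$ is positive
and increasing in $\Theta$. Its largest value is thus $\phi(\pi/2)=\pi/2$. There
are two ranges to consider.
\begin{itemize}
\item For $2/3\le c<1$, the polynomial $P$ is convex, with $P(2/3)=20/27$ and
$P(1)=1$. So $P\le1$, and $N/s^3\le3\pi/2-52/9<0$.
\item For $0\le c\le2/3$, we have $P'(c)=12c^2-2c-6<0$. So $P(c)$ is positive and
increases with $\Theta$. Since $\phi$ and $-4(1+c^2)$ also increase, $N/s^3$ is
strictly increasing in $\Theta$. It ends at $N(\pi/2)=6\pi-4>0$.
\end{itemize}
Thus $N$ has exactly one zero $\Theta_h$ in $(0,\pi/2]$, and it is negative
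before this zero and positive after it. Evaluating $N$ gives
$N(1.1297)\approx-0.0002$ and $N(1.1298)\approx0.0012$, which locates $\Theta_h$.

Combining this with Proposition~\ref{prop:linear}, the principle of linearized
stability \cite{diekmann} and the Hopf theorem completes the proof of the main
result.

\begin{theorem}
Let $a,C,\tau>0$ and $\beta\ge0$. The equilibrium of \eqref{eq:model} is locally
asymptotically stable for $\kappa<\kappa_c=\Theta/\theta$ and unstable for
$\kappa>\kappa_c$. At $\kappa_c$ it undergoes a Hopf bifurcation. The cycles have
rate amplitude $2C\eps+O(\eps^2)$ at $\kappa=\kappa_c+\mu_2\eps^2+O(\eps^3)$,
where $\mu_2$ is given by \eqref{eq:mu}, and
\[
\beta_2=-\frac{2\,\Theta\,N(\Theta)}{\tau\,|Z|^2|W|^2}.
\]
Let $\Theta_h\approx1.1297$ be the unique zero of $N$ in $(0,\pi/2]$, and let
$\gamma_h=\cos\Theta_h/\sin^2\Theta_h\approx0.522$.
\begin{enumerate}
\item[(i)] If $\Theta<\Theta_h$, that is $\beta>\gamma_ha^2$, the bifurcation is
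sub-critical and the cycles are unstable.
\item[(ii)] If $\Theta>\Theta_h$, that is $\beta<\gamma_ha^2$, the bifurcation is
super-critical and the cycles are asymptotically orbitally stable.
\end{enumerate}
In particular, the type does not depend on $C$ or $\tau$.
\end{theorem}

\noindent\emph{Remarks:}
\begin{itemize}
\item At $\Theta=\Theta_h$ we have $\mu_2=0$. As in \cite{amr}, no claim is made
about the type at this one value.
\item The normalization in \cite{amr} divides $\mu_2$ and $\beta_2$ by $C^2$. The
trigonometric numerator of $\re c_1(0)$ displayed there expands to $-8N(\Theta)$,
and the two trigonometric factors in its denominator are $4|W|^2$ and $4|Z|^2$.
So the two expressions for $\beta_2=2\re c_1(0)$ agree.
\item The expression for $\alpha'(0)$ in \cite[Section 5.1]{amr} has
$1+\sin^2\Theta$ where Proposition~\ref{prop:linear} has $1+\cos^2\Theta$. This
changes the size of $\mu_2$ reported there, but not its sign.
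\end{itemize}

\noindent\emph{Numerical examples:} Take $C=\tau=1$ and the two parameter choices
simulated in \cite{amr}. For $a=0.75$, $\beta=0.518$, we have
$\beta/a^2\approx0.92$, $\mu_2\approx-0.15$ and $\beta_2\approx0.18$, so the
bifurcation is sub-critical. For $a=1.25$, $\beta=0.454$, we have
$\beta/a^2\approx0.29$, $\mu_2\approx0.19$ and $\beta_2\approx-0.31$, so it is
super-critical. Both types match those simulations.

\subsection{Without queue feedback}

For $\beta=0$ we have $\theta=a$, $\Theta=\pi/2$ and $W=4+2i$. Hence
\[
\kappa_c=\frac{\pi}{2a},\qquad \mu_2=\frac{3\pi-2}{10a}>0 .
\]
The bifurcation is super-critical for every $a>0$. As $\kappa$ decreases to
$\kappa_c$, the rate amplitude of the stable cycle is asymptotic to
\[
C\sqrt{\frac{20\pi\,(\kappa/\kappa_c-1)}{3\pi-2}} .
\]
With $\kappa_c=1$, this is the expression given in \cite{voice} and quoted in
\cite{amr}.

\section{Conclusions}

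For RCP with one link, one delay and an unsaturated queue, the local analysis
reduces to a study of the transfer function $G$. Its behavior at the critical
frequency gives the stability boundary and the number $Z$. Its value at twice
that frequency gives $W$. Equation \eqref{eq:key} combines the two to give the
type of the bifurcation, which changes once, at $\beta\approx0.522\,a^2$.

The relations \eqref{eq:filter} and \eqref{eq:two} use only that the filter is
linear and that the rate mismatch has mean zero. It would be natural to try the
same computation for flows with different round-trip times, where the stability
boundary and the sign would need a new analysis. A queue constrained to be
non-negative calls for other methods, because that model is not smooth at the
equilibrium.

\end{document}
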